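# Sharp Profit Bounds for Nondecreasing Prizes in Heterogeneous All-Pay Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effort-dependent prizes can make the profit of a single-winner contest grow linearly with the crowd. We show that this requires prizes that fall steeply as the winner works harder, and we quantify what can be earned without them. In our model, risk-neutral agents have independent private types with different priors and a common effort cost $b^r$, $r>1$. They are ranked by effort. The best $m$ receive nonnegative prizes that may depend on identity, rank and own effort, with better ranks paying no less. Let $S_K$ be the expected sum of the $K$ largest virtual surpluses in the crowd. (a) If prizes are nondecreasing in effort, every equilibrium yields profit at most $C_mS_m$, for an explicit constant with $C_1=r^{r/(r-1)}$ and $C_m\to1$. The constant is best possible for every $m$. (b) For regular priors, some nondecreasing prizes have an equilibrium with profit $(1-o(1))S_m$ as $m\to\infty$, uniformly over crowds. (c) If prizes may fall with elasticity $\kappa$ with respect to effort cost, the optimal profit for regular priors is $S_{\lceil m+\kappa\rceil}$, up to factors that depend only on $r$.

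## I. Introduction

A crowdsourcing contest collects work from many people and pays few of them. Its designer would like profit to keep growing as people join. With a fixed prize this typically fails, because each entrant lowers the others' chance of winning and hence their effort. This is the law of *diminishing marginal returns* (DMR).

Luo, Kanhere, Das and Tan [1] proposed a remedy. They replace the fixed prize by a *prize tuple*, which gives each agent a personal prize that depends on his effort. Their optimal tuple collects the virtual surplus (surplus net of information rent) of all $n$ agents, although only one agent is paid. Profit is then linear in $n$.

The remedy has a drawback. In the $n$-agent example of [1], the prize for effort $b$ is proportional to $b^{2-n/2}$. With 100 agents, a winner of median type does a quarter of the work of the highest type and is paid $2^{96}$ times as much. It is natural to require that more work never earn a smaller prize, and to ask how much prize functions can then achieve.

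This requirement removes the separability on which [1] rests. It ties each agent's payment to his winning probability, and so to all other strategies. We therefore bound profit without solving for the equilibrium. Unless stated otherwise, the results below assume independent private types and cost $b^r$ with $r>1$. We write $S_K$ for the expected sum of the $K$ largest virtual surpluses, so that the profit formula of [1] is $S_n$.

The **first contribution** is a sharp ceiling. If $m$ ranks are paid and prizes are nondecreasing in effort, every equilibrium yields profit at most $C_mS_m$, where

$$C_m=\Big(\frac1m\int_0^\infty \Pr[\mathrm{Poisson}(\tau)<m]^{1/r}\,d\tau\Big)^{r/(r-1)}. \tag{1}$$

For one winner and quadratic cost, the whole crowd is thus worth at most four times its best member. A corresponding ceiling holds for every convex cost.

The **second contribution** is that equal fixed prizes approach the ceiling in large crowds, in every equilibrium. This holds under two conditions on the upper tails of the priors, both met when the priors come from a fixed finite family. In that limit nothing is gained by personalizing nondecreasing prizes or tying them to effort.

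The **third contribution** solves the design problem asymptotically for many winners. For regular priors we construct a nondecreasing prize tuple and an equilibrium that match the ceiling up to a factor $1+O(\sqrt{\ln m/m})$. The error depends on neither $n$ nor the priors.

The **fourth contribution** measures what falling prizes buy. If prizes may fall with elasticity $\kappa$, then for regular priors the optimal profit is within constant factors of $S_{\lceil m+\kappa\rceil}$. For one winner and identical priors, the large-crowd profit is multiplied by exactly $1+\kappa$.

Section II discusses earlier work and Section III sets up the model. Section IV contains the results and proofs. Section V applies them to the example of [1], and Section VI concludes.

## II. Related Work

### A. Prize design in symmetric contests

Kaplan et al. [2] study all-pay auctions with effort-dependent rewards. Cohen, Kaplan and Sela [3] optimize such rewards and already observe that the optimum can decrease in effort. We determine how much profit depends on that feature.

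For fixed prizes and convex costs, Moldovanu and Sela [4] show that several prizes can be better than one. Fang, Noe and Strack [5] show that unequal prizes discourage homogeneous contestants with complete information. Our bounds allow private information, different priors, and personalized effort-dependent prizes.

The closest argument to ours is due to Chawla, Hartline and Sivan [6]. For identical priors, one fixed prize and linear cost, they show that expected total effort is at most twice the winner's. Their proof uses the monotonicity of a bid divided by its winning probability. Our Lemma 4 builds on the same ratio. The new difficulty is that every agent has his own winning probability, and that there are several winners.

Other papers let the designer change the rule for choosing winners, for instance by pooling or lotteries [7]–[9]. Our ceiling concerns ranking by effort and does not apply to those rules.

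### B. Asymmetric and large contests

Asymmetric all-pay auctions with two privately informed bidders are well understood [10], [11]. With more bidders, some may drop out or use discontinuous strategies [12]. Olszewski and Siegel [13] optimize fixed prizes in a limit where the number of prizes grows with the crowd. Our ceiling holds for every finite $m$ and $n$.

Our construction borrows three devices. Dividing a wage by a winning probability comes from [1], [3]. Pricing effort unit by unit comes from nonlinear pricing [14]. Replacing a capacity by a slightly smaller expected capacity comes from prophet inequalities and posted pricing [15], [16].

## III. The Model

There are $n$ agents. Their private types $v_i$ are independent, with distributions $F_i$ on $[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$. Each $F_i$ has a density $f_i$ that is positive on the interior.

An agent of type $v$ who exerts effort $b\ge0$ and receives prize $Z$ has utility $vZ-c(b)$. The cost $c:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $c(0)=0$. *Power cost* means $c(b)=b^r$ with $r>1$. These are the preferences of [1] with value function $vZ$ and a type-independent cost.

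Agents choose efforts simultaneously and are ranked by effort, with ties broken uniformly at random. Fix $1\le m\le n$, and let $M$ be the set of the best $m$ agents, the *winners*. Agent $i$ receives $Z_{il}(b_i)$ if his rank is $l\le m$, and nothing otherwise, where

$$Z_{i1}(b)\ge\dots\ge Z_{im}(b)\ge0 .$$

Prizes may be zero or discontinuous, so minimum-effort requirements are allowed. The case $m=1$ is the prize tuple of [1].

**Definition 1.** For $\kappa\ge0$, a contest is *$\kappa$-monotone* if every $c(b)^\kappa Z_{il}(b)$ is nondecreasing on $b>0$. It is *monotone* if it is $0$-monotone.

Given the others' strategies, let $t_i(b)$ be agent $i$'s expected prize from effort $b$, and let $w_i(b)$ be his probability of being a winner. In a Bayesian Nash equilibrium, $b_i$ almost surely maximizes $v_it_i(b)-c(b)$. Mixed strategies are allowed, and we consider equilibria with finite expected payout. The principal values a unit of prize at $\lambda>0$, so profit is

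$$\pi=\mathbb E\sum_i\big[b_i-\lambda t_i(b_i)\big].$$

Let $\Pi_{m,\kappa}$ be the supremum of $\pi$ over $\kappa$-monotone contests and their equilibria, and let $\Pi_m=\Pi_{m,0}$.

The *virtual cost* and *virtual surplus* of agent $i$ are

$$\psi_i(v)=\frac1v+\frac{1-F_i(v)}{v^2f_i(v)},\qquad J_i(v)=\sup_{b\ge0}\big[b-\lambda\psi_i(v)c(b)\big].$$

A prior is *regular* if $\psi_i$ is nonincreasing. We assume regularity only where stated. Let $\mathrm{top}_K$ denote the sum of the $K$ largest entries of a vector, or of all entries if $K\ge n$, and put

$$S_K=\mathbb E\,\mathrm{top}_K\big(J_1(v_1),\dots,J_n(v_n)\big).$$

Finally, let $Q(\tau)=\Pr[\mathrm{Poisson}(\tau)<m]$. It decreases strictly from 1 to 0. Differentiating in $\tau$ verifies that

$$\int_\tau^\infty Q=\sum_{l=0}^{m-1}\Pr[\mathrm{Poisson}(\tau)\le l],\qquad\text{so}\qquad\int_0^\infty Q=m. \tag{2}$$

## IV. Analysis

We begin with conditions that all equilibria satisfy. They yield the ceiling (Theorem 1), which we match for large crowds (Theorem 2) and for many winners (Theorem 3). Falling prizes follow (Theorems 4 and 5).

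### A. Equilibrium strategy

The first lemma is the standard envelope argument of Myerson [17]. For a nondecreasing effort rule $\gamma$, define

$$T_\gamma(v)=\frac{c(\gamma(v))}{v}+\int_{\underline v}^v\frac{c(\gamma(u))}{u^2}\,du .$$

Fubini's theorem gives $\mathbb E\,T_\gamma(v_i)=\mathbb E[\psi_i(v_i)c(\gamma(v_i))]$.

**Lemma 1.** *In every equilibrium, $\mathbb E\,t_i(b_i)\ge\mathbb E[\psi_i(v_i)c(b_i)]$.*

*Proof.* The function $U(\theta)=\sup_b[t_i(b)-\theta c(b)]$ is convex, nonnegative and finite on $\theta>1/\bar v$. Almost surely $U'(1/v_i)=-c(b_i)$. Hence $b_i=\gamma(v_i)$ almost surely for a nondecreasing $\gamma$. Integrating $U'$ and using $U\ge0$ gives $t_i(b_i)\ge T_\gamma(v_i)$. ∎

We need three elementary facts about sums of independent Bernoulli variables. Part (b) is a familiar sign-change argument, as in [18].

**Lemma 2.** *Let $N$ be a sum of independent Bernoulli variables with means $q_j$.*

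*(a) For $1\le l\le m$, the ratio $\Pr[N<l]/\Pr[N<m]$ is nonincreasing in each $q_j$ wherever it is defined.*

*(b) If $\Pr[N<m]=Q(\tau)$ with $\tau>0$, then $\mathbb E(m-N)_+\le\int_\tau^\infty Q$.*

*(c) If $\mathbb EN\ge3m-1$, then $\Pr[N=m-1]\ge\frac12\Pr[N<m]$.*

*Proof.* By Newton's inequalities, $l!\Pr[N=l]$ is a log-concave sequence without internal zeros. The sequences $\Pr[N=l]$ and $\Pr[N<l]$ are therefore log-concave too.

(a) Let $A_l$ be the probability that the sum without variable $j$ is less than $l$. The ratio equals

$$\frac{(1-q_j)A_l+q_jA_{l-1}}{(1-q_j)A_m+q_jA_{m-1}}.$$

It is nonincreasing in $q_j$ because $A_{l-1}A_m\le A_lA_{m-1}$.

(b) Let $P$ be Poisson with mean $\tau$. The ratio $\Pr[N=l]/\Pr[P=l]$ is log-concave, so the indices where it is at least 1 form an interval. This interval contains some $l\ge m$, since $\Pr[N\ge m]=\Pr[P\ge m]$. On $\{0,\dots,m-1\}$, therefore, the negative values of $\Pr[N=l]-\Pr[P=l]$ precede the nonnegative ones. These differences sum to zero, so $\Pr[N\le l]\le\Pr[P\le l]$ for all $l<m$. Sum over $l$ and use (2).

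(c) Let $B$ be the random set of successes. For $j\notin A$ we have $\Pr[B=A\cup\{j\}]\ge q_j\Pr[B=A]$. Summing over $|A|=l-1$ and $j\notin A$ gives

$$l\Pr[N=l]\ge(\mathbb EN-l+1)\Pr[N=l-1].$$

Thus $\Pr[N=l]\ge2\Pr[N=l-1]$ for $1\le l\le m-1$, and (c) follows. ∎

Next we put all agents on one scale. Let $\Lambda(b)=\sum_j\Pr[b_j>b]$ and $\Lambda(b^-)=\sum_j\Pr[b_j\ge b]$. Break ties by independent uniform variables $\xi_i\in(0,1)$, with the smaller one ranked first. Agent $i$'s *position* is

$$s_i=\Lambda(b_i)+\xi_i\big[\Lambda(b_i^-)-\Lambda(b_i)\big].$$

Up to scaling and reflection, this is the randomized probability integral transform for the average effort distribution. Consequently:

- The $s_i$ are independent, and their laws add up to Lebesgue measure on $(0,n)$.
- Almost surely, smaller positions have better ranks.
- Almost surely $b_i=\beta(s_i)$, where $\beta(s)=\inf\{b\ge0:\Lambda(b)\le s\}$ is nonincreasing and vanishes for $s\ge n$.

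Put $x(s)=c(\beta(s))$. Let $N(s)$ count the positions below $s$, and let $N_i(s)$ count those of agents other than $i$. Define

$$W(s)=\Pr[N(s)<m],\qquad W_i(s)=\Pr[N_i(s)<m].$$

These functions are continuous and nonincreasing, they equal 1 at $s=0$, and $W\le W_i$. Given $(v_i,s_i)$, agent $i$ is a winner with probability $W_i(s_i)$.

**Lemma 3.** *Let $k=1+\kappa$. In every equilibrium of a $\kappa$-monotone contest, almost surely*

$$x(s_i)^k\,W_i(s)\le x(s)^k\,W_i(s_i)\qquad\text{for all } i \text{ and all } 0<s\le s_i. \tag{3}$$

*Proof.* Let $b>0$ be a best response of type $v$, and let $b'>b$. Comparison with zero effort gives $vt_i(b)\ge c(b)>0$, so $w_i(b)>0$. Comparison with $b'$ gives $vt_i(b')-vt_i(b)\le c(b')-c(b)$. Together they imply

$$t_i(b')/t_i(b)\le c(b')/c(b).$$

Let $w_{il}(b)$ be the probability of rank at most $l$. Lemma 2(a) gives $w_{il}(b')w_i(b)\ge w_{il}(b)w_i(b')$. Indeed, this holds for fixed values of $i$'s tie-breaking variable at $b$ and at $b'$, and we average over the two values independently. With $Z_{i,m+1}=0$, $\kappa$-monotonicity and summation by parts now yield

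$$\Big(\frac{c(b')}{c(b)}\Big)^{\kappa}t_i(b')\ \ge\ \sum_{l\le m}\big[Z_{il}(b)-Z_{i,l+1}(b)\big]w_{il}(b')\ \ge\ t_i(b)\frac{w_i(b')}{w_i(b)}.$$

Hence $w_i(b')\le w_i(b)\,(c(b')/c(b))^k$.

Any effort $b'>\beta(s)$ beats all rivals whose position is at least $s$, so $w_i(b')\ge W_i(s)$. Suppose $b_i>0$ and $s\le s_i$. Letting $b'\downarrow\beta(s)$ gives

$$W_i(s)\le w_i(b_i)\,\big(x(s)/x(s_i)\big)^k.$$

In particular $W_i(s_i)\le w_i(b_i)$. Since $\mathbb E[W_i(s_i)\mid b_i]=w_i(b_i)$, the two are almost surely equal on $\{b_i>0\}$. This proves (3) there. For $b_i=0$ it is trivial. ∎

### B. The profit ceiling

Taking $s$ small in (3) shows that $x(s_i)>0$ implies $W_i(s_i)>0$. So we may define

$$y_i=x(s_i)/W_i(s_i),\qquad\text{with } 0/0=0 .$$

Agent $i$'s expected cost would be unchanged if he bore cost $y_i$ when he wins and nothing when he loses. The next lemma, which is the main step, bounds the work of the whole crowd by these quantities for the winners alone.

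**Lemma 4.** *Let $s_1,\dots,s_n$, with $n\ge m$, be any independent atomless positive random variables. Let $x:(0,\infty)\to[0,\infty)$ be nonincreasing, and suppose that (3) holds with $k=1$. For a continuous, concave, nondecreasing $g$ with $g(0)=0$, put*

$$\hat g(y)=\frac1m\int_0^\infty g\big(yQ(\tau)\big)\,d\tau .$$

*Then*

$$\mathbb E\sum_{i=1}^n g(x(s_i))\le\mathbb E\sum_{i\in M}\hat g(y_i). \tag{4}$$

*Proof.* Every such $g$ is a nonnegative mixture of the identity and the functions $\min(\cdot,a)$, $a>0$. For the identity, (4) is an equality by (2). By Tonelli's theorem and rescaling of $x$, it suffices to treat $g=\min(\cdot,1)$.

*Step 1: the slope of $\hat g$.* By (2), $\hat g$ is nondecreasing and 1-Lipschitz. For $y\ge1$, define $\tau_y$ by $Q(\tau_y)=1/y$. Then $\hat g'(y)=\frac1m\int_{\tau_y}^\infty Q$.

If a sum of two independent Poisson variables is below $m$, so is each of them. Hence $Q(\tau+\tau')\le Q(\tau)Q(\tau')$, and

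$$\hat g'(y)\le1/y\qquad(y\ge1). \tag{5}$$

*Step 2: comparison with a single level.* With the convention $1/0=\infty$, set

$$Y=\inf_{s>0}\frac{\max(x(s),1)}{W(s)}\in[1,\infty).$$

We claim that almost surely every winner $i$ satisfies

$$\hat g(y_i)-\min\Big(y_i,\frac1{W_i(s_i)}\Big)\ \ge\ \hat g(Y)-\min\Big(Y,\frac1{W(s_i)}\Big). \tag{6}$$

Write $x,W,W_i$ for the values at $s_i$. Suppose first that $W\ge1/Y$ and $x\ge1$. Then $y_i\ge1/W_i$, and $x/W\ge Y$ by the definition of $Y$. By (5), the function $z\mapsto\hat g(xz)-z$ is nonincreasing on $z\ge1$. Since $1\le1/W_i\le1/W$,

$$\hat g(x/W_i)-1/W_i\ \ge\ \hat g(x/W)-1/W\ \ge\ \hat g(Y)-1/W,$$

which is (6).

In the two remaining cases we show that $y_i\le Y\le1/W$.

- Suppose $W\ge1/Y$ and $x<1$. The definition of $Y$ forces $W=1/Y$, and so $y_i\le x/W\le Y$.
- Suppose $W<1/Y$. Take any $Y'\in(Y,1/W)$ and choose $s$ with $\max(x(s),1)/W(s)\le Y'$. Then $W(s)\ge 1/Y'>W$, so $s<s_i$. By (3), $y_i\le x(s)/W_i(s)\le Y'$. Now let $Y'\downarrow Y$.

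In both cases the left side of (6) is at least $\hat g(y_i)-y_i\ge\hat g(Y)-Y$, which is the right side.

*Step 3: comparison with a Poisson crowd.* Fix $\omega\in(0,1)$. Let $s$ be the smallest point with $W(s)=\omega$, and let $Q(\tau)=\omega$. The winners with $W(s_i)\le\omega$ are those with $s_i\ge s$, and there are $(m-N(s))_+$ of them. By Lemma 2(b),

$$\mathbb E\,\#\{i\in M:W(s_i)\le\omega\}\le\int_{\{Q\le\omega\}}Q .$$

Both sides are distribution functions in $\omega$ of measures of mass $m$. Integrating the nonincreasing function $\min(Y,1/\omega)$ against them gives

$$\mathbb E\sum_{i\in M}\min\Big(Y,\frac1{W(s_i)}\Big)\le\int_0^\infty\min(YQ,1)=m\hat g(Y).$$

So the right side of (6), summed over winners, has nonnegative expectation. Therefore

$$\mathbb E\sum_{i\in M}\hat g(y_i)\ge\mathbb E\sum_{i\in M}\min\Big(y_i,\frac1{W_i(s_i)}\Big)=\mathbb E\sum_{i=1}^n\min(x(s_i),1).\qquad ∎$$

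Define, with values in $[0,\infty]$,

$$\phi_m(y)=\frac1m\int_0^\infty c^{-1}\big(yQ(\tau)\big)d\tau,\qquad \Psi_m(a)=\sup_{y\ge0}\big[\phi_m(y)-\lambda ay\big],\qquad \Pi_m^\infty=m\Psi_m(1/\bar v).$$

**Theorem 1.** *Every equilibrium of every monotone contest satisfies*

$$\pi\ \le\ \mathbb E\,\mathrm{top}_m\big(\Psi_m(\psi_1(v_1)),\dots,\Psi_m(\psi_n(v_n))\big)\ \le\ \Pi_m^\infty .$$

*For power cost, $\Pi^\infty_m$ is finite and the middle term equals $C_mS_m$, with $C_m$ given by (1). Moreover $C_1=r^{r/(r-1)}$, and $C_m=1+O(m^{-1/2})$ for fixed $r$.*

*Proof.* Apply Lemmas 3 and 4 with $g=c^{-1}$. Since $\mathbb E[\psi_i(v_i)x(s_i)]=\mathbb E[\psi_i(v_i)y_i\mathbf 1_{i\in M}]$, we obtain

$$\mathbb E\sum_{i=1}^n\big[c^{-1}(x(s_i))-\lambda\psi_i(v_i)x(s_i)\big]\le\mathbb E\sum_{i\in M}\Psi_m(\psi_i(v_i)). \tag{7}$$

The left side is at least $\pi$ by Lemma 1. This gives the first inequality, and $\psi_i\ge1/\bar v$ gives the second.

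For power cost, $\phi_m(y)=\rho y^{1/r}$ with $\rho=\frac1m\int_0^\infty Q^{1/r}\ge1$. Hence $\Psi_m(\psi_i(v))=\rho^{r/(r-1)}J_i(v)$. For $m=1$ we have $\rho=r$. In general, the Poisson lower-tail bound gives, for $u\ge0$,

$$Q(m+u)\le e^{-u^2/(2(m+u))}\le\max\big(e^{-u^2/(4m)},e^{-u/4}\big).$$

Integration yields $\rho\le1+2\sqrt{r/m}+4r/m$. ∎

### C. Fixed prizes in large crowds

Fix $m,c,\lambda$ and $\bar v$. Consider a sequence of crowds, with $n\to\infty$, such that:

- **(A1)** For each $\varepsilon>0$, $\sum_i\Pr[v_i>\bar v-\varepsilon]\to\infty$.
- **(A2)** As $\varepsilon\to0$, $\Pr[v_i>\bar v-\varepsilon]\to0$ uniformly in $i$ and $n$.

Both conditions hold if all priors come from a fixed finite family. They also hold if the densities lie between two positive constants.

**Theorem 2.** *The contest that pays a fixed $z>0$ to each winner has an equilibrium. Under (A1) and (A2), every sequence of its equilibria satisfies*

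$$\liminf_{n\to\infty}\pi\ \ge\ m\big[\phi_m(\bar vz)-\lambda z\big].$$

*Consequently $\Pi_m\to\Pi_m^\infty$. For power cost, $\Pi_m/S_m\to C_m$, so the constant in Theorem 1 is best possible for all $m$ and $r$.*

*Proof.* *Existence.* We use a standard limiting argument, in the manner of [19]. Restrict efforts to finite grids in $[0,B]$ that contain 0, where $c(B)>\bar vz$. A game with finitely many actions, bounded payoffs and independent types has an equilibrium [20]. Let the mesh tend to zero, and take a weak subsequential limit of the joint laws of type and effort.

Divide each utility by the agent's type. Total expected payoff is then $mz-\sum_i\mathbb E[c(b_i)/v_i]$, which is upper semicontinuous along the sequence. By choosing grid points slightly above $b$, a type can asymptotically secure the payoff of $b$ against the limit profile, up to any small error. By Fatou's lemma, total payoff in the limit is at least the sum of the expected best-response payoffs there. So the limit is an equilibrium.

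*Rents vanish.* Fix any equilibrium. Let $H(b)$ be the probability that fewer than $m$ agents exert more than $b$, and put

$$\eta=\sup_b[\bar vzH(b)-c(b)]\ge0 .$$

An effort just above $b$ wins with probability at least $H(b)$. Every type above $\bar v-\varepsilon$ therefore has utility at least $\eta-\varepsilon z$, and wins with probability at least $(\eta-\varepsilon z)/(\bar vz)$. There are only $m$ winners, so (A1) forces $\eta\to0$.

We claim that

$$\bar vzw_i(b)-c(b)\le\eta\qquad\text{for all } i \text{ and } b. \tag{8}$$

Let $\bar b_i$ be the essential supremum of $b_i$, which is finite. For $b\ge\bar b_i$ we have $w_i(b)\le H(b)$, which gives (8). For $b<\bar b_i$, there are efforts $b'\in(b,\bar b_i]$, arbitrarily close to $\bar b_i$, that some type weakly prefers to $b$. Type $\bar v$ then weakly prefers $b'$ as well. His payoff from $b'$ is at most $\eta+c(\bar b_i)-c(b')$. This proves (8).

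*Effort.* Consider a type $v\le\bar v-\varepsilon$ with equilibrium effort $b$. Combining (8) with $c(b)\le vzw_i(b)$ gives $\varepsilon zw_i(b)\le\eta$. Hence $c(b)\le\bar v\eta/\varepsilon$. With (A2), this shows that $\max_i\Pr[b_i>b]\to0$ for every fixed $b>0$.

A sum of independent Bernoulli variables with means $q_i$ is within total variation distance $\max_iq_i$ of the Poisson law with the same mean [21]. Thus

$$Q(\Lambda(b))\le H(b)+o(1)\le\frac{c(b)}{\bar vz}+o(1).$$

So $\liminf\Lambda(b)$ is at least the length of $\{\tau\ge 0:\bar vzQ(\tau)>c(b)\}$. Expected total effort equals $\int_0^\infty\Lambda(b)\,db$. By Fatou's lemma and Tonelli's theorem, its lower limit is at least $m\phi_m(\bar vz)$. The payout is $mz$, which proves the displayed bound.

The supremum of that bound over $z$ is $\Pi_m^\infty$. Theorem 1 now gives both limits. ∎

### D. A near-optimal prize tuple

We now treat crowds of any size. The plan is to admit a limited expected number of agents and give each an almost optimal wage schedule. Dividing the wage by the winning probability turns it into a prize. Two small distortions ensure that the wage grows fast enough relative to that probability.

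**Lemma 5.** *Assume power cost and regular priors. Let $1\le K\le n$ be an integer, $0<\sigma<1$ and $0<\varepsilon\le\frac12$. Suppose that $h$ satisfies*

$$\Pr[N'=m-1]\le h\Pr[N<m]$$

*whenever $N$ is a sum of independent Bernoulli variables with means at most $\sigma$, $\mathbb EN\le\sigma K$, and $N'$ omits one summand of $N$. If*

$$\sigma Kh/\varepsilon\le\varepsilon e^{-r}+r\kappa, \tag{9}$$

*then $\Pi_{m,\kappa}\ge(1-\varepsilon)^2\sigma S_K$.*

*Proof.* Let $E_i$ be the event that $J_i(v_i)$ is among the $K$ largest virtual surpluses, with ties broken by index. Put $q_i=\sigma\Pr[E_i]$, so that $q_i\le\sigma$ and $\sum_iq_i=\sigma K$. An agent with $q_i=0$ is offered no prize and exerts no effort.

Fix any other agent and drop his index. Define $a>0$ by $1-F(a)=q$. The following three rules are zero below $a$, and for $a\le v<\bar v$ they are

$$\gamma_0(v)=(r\lambda\psi(v))^{-\frac1{r-1}},\qquad \gamma_1(v)=\max\Big\{\gamma_0(v),\Big(\frac{\varepsilon v}{r\lambda}\Big)^{\frac1{r-1}}\Big\},\qquad \gamma_2(v)=A(v)\gamma_1(v),$$

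where $A(v)=\exp(-\varepsilon(1-F(v))/q)\in[e^{-\varepsilon},1]$. All three are nondecreasing and satisfy $r\lambda\gamma(v)^{r-1}\le v$. The agent will use $\gamma_2$.

*Wages.* For each of these rules $\gamma$, let $\theta_\gamma(y)=\inf\{v\ge a:\gamma(v)\ge y\}$, with value $\bar v$ if the set is empty. Define

$$\mu_\gamma(y)=\frac{r\lambda y^{r-1}}{\theta_\gamma(y)},\qquad t_\gamma(b)=\frac1\lambda\int_0^b\mu_\gamma(y)\,dy .$$

We have $\theta_\gamma(y)\le v$ for $0<y\le\gamma(v)$, and $\theta_\gamma(y)\ge v$ for $y>\gamma(v)$. So $\gamma(v)$ maximizes $vt_\gamma(b)-b^r$.

Put $\bar b=(\bar v/(r\lambda))^{1/(r-1)}$. Then $\gamma\le \bar b$, and $\mu_\gamma\le1$ on $(0,\bar b]$. Fubini's theorem gives $t_\gamma(\gamma(v))=T_\gamma(v)$. It also gives two formulas for the expected profit from this agent:

$$P(\gamma)=\mathbb E\big[\gamma-\lambda\psi\gamma^r\big]=\int_0^{\bar b}\big(1-\mu_\gamma(y)\big)\big(1-F(\theta_\gamma(y))\big)\,dy .$$

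*Profit.* Since $J$ is nondecreasing and $\Pr[v\ge a]=\sigma\Pr[E]$,

$$P(\gamma_0)=\mathbb E[J\,\mathbf 1_{v\ge a}]\ge\sigma\,\mathbb E[J\,\mathbf 1_E].$$

Next, $\theta_{\gamma_1}(y)=\min\{\theta_{\gamma_0}(y),\max(a,r\lambda y^{r-1}/\varepsilon)\}$. Wherever it differs from $\theta_{\gamma_0}(y)$, it is smaller and $\mu_{\gamma_1}(y)\le\varepsilon$. The integral formula gives $P(\gamma_1)\ge(1-\varepsilon)P(\gamma_0)$.

Finally, $A$ is increasing and at most 1, so $T_{\gamma_2}\le A\,T_{\gamma_1}$ on $[a,\bar v)$. Also $\gamma_1\ge\lambda T_{\gamma_1}$, because $\mu_{\gamma_1}\le1$ on $(0,\bar b]$. Hence $P(\gamma_2)\ge e^{-\varepsilon}P(\gamma_1)$. Summing over agents gives profit at least $(1-\varepsilon)^2\sigma S_K$.

*Growth of the wage.* Write $t,\mu,\theta$ for the functions belonging to $\gamma_2$, and let $\delta=\varepsilon e^{-r}$. We claim that $b\mu(b)\ge\delta\lambda t(b)$ for all $b>0$.

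- For $b\le\gamma_2(a)$ we have $t(b)=b^r/a$, and the claim is clear.
- For $\gamma_2(a)<b\le\bar b$, use $r\lambda\gamma_2(v)^{r-1}\ge\delta v$. Let $v\uparrow\theta(b)$, or take $v=a$ if $\theta(b)=a$. This gives $\mu(b)\ge\delta$, while $\lambda t(b)\le b$.
- For $b\ge\bar b$ we have $\theta=\bar v$. Then $(b\mu)'=r\mu\ge\delta\mu$, so the inequality persists.

Thus $d\ln t/d\ln b\ge\delta$ almost everywhere.

*Growth of the winning probability.* Restore the indices, and let each agent use his rule $\gamma_2$. Across a set of active types of probability $\Delta$, the factor $A$ makes $\ln b_j$ rise by at least $\varepsilon\Delta/q_j$. So $\Pr[b_j>b]$ is $(q_j/\varepsilon)$-Lipschitz in $\ln b$, and positive efforts carry no atoms.

The probability $w_i(b)$ is multilinear in these tail probabilities. Its partial derivative in the $j$th one is minus the probability that exactly $m-1$ agents other than $i,j$ exceed $b$. Therefore $d\ln w_i/d\ln b\le\sigma Kh/\varepsilon$ almost everywhere. Also $w_i(b)\ge\prod_j(1-q_j)>0$.

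*The contest.* For every $l\le m$, set $Z_{il}(0)=0$ and $Z_{il}(b)=t_i(b)/w_i(b)$ for $b>0$. Each agent then faces the expected prize $t_i$, so the chosen rules form an equilibrium. Each nonzero prize function is positive and locally Lipschitz on $b>0$. The two growth bounds and (9) show that $b^{r\kappa}Z_{il}(b)$ is nondecreasing. ∎

**Theorem 3.** *Assume power cost and regular priors. There is an $m_0$, depending only on $r$, such that for all $n\ge m\ge m_0$,*

$$\Big(1-3\sqrt{\tfrac{\ln m}{m}}\Big)S_m\ \le\ \Pi_m\ \le\ C_mS_m .$$

*In particular, $\Pi_m/S_m\to1$ as $m\to\infty$, uniformly in $n$ and in the priors.*

*Proof.* The upper bound is Theorem 1. For the lower bound, use Lemma 5 with $\kappa=0$, $K=m$, $\varepsilon=1/m$ and

$$\sigma m=m-1-\sqrt{8m\ln m}.$$

For a Bernoulli sum $N$ of mean at most $\sigma m$, Chernoff's bound gives

$$\Pr[N\ge m-1]\le\exp\Big(-\frac{(m-1-\sigma m)^2}{2(m-1)}\Big)\le m^{-4}.$$

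So $h=2m^{-4}$ is admissible, and (9) holds once $m\ge2e^r$. For large $m$ we have $(1-1/m)^2\sigma\ge1-3\sqrt{\ln m/m}$. ∎

### E. Falling prizes

**Theorem 4.** *Assume power cost and let $K=\lceil m+\kappa\rceil$. Then*

$$\Pi_{m,\kappa}\le16(1+r)^{r/(r-1)}S_K .$$

*If the priors are regular, then also $\Pi_{m,\kappa}\ge a_rS_K$, where $a_r>0$ depends only on $r$.*

*Proof.* *Upper bound.* Fix an equilibrium, and put $L=4K$ and $k=1+\kappa\le K$. We first show that the positions up to $L$ supply a constant share of all effort:

$$\mathbb E\sum_ib_i=\int_0^n\beta\ \le\ (1+r)\int_0^L\beta . \tag{10}$$

We may assume $L<n$. Let $p_j$ be the density of $s_j$, so that $\sum_jp_j=1$ almost everywhere on $(0,n)$. Let $N_{ij}(s)$ count the positions below $s$ of agents other than $i,j$. For $L\le s<n$ its mean is at least $s-2\ge3m-1$. Lemma 2(c) gives, almost everywhere on this range,

$$-W_i'(s)=\sum_{j\ne i}p_j(s)\Pr[N_{ij}(s)=m-1]\ \ge\ \tfrac12\big(1-p_i(s)\big)W_i(s).$$

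Hence $W_i(s)\le W_i(L)e^{-(s-L-1)/2}$. Apply (3) with $L$ as the smaller position, and recall that the laws of the $s_i$ add up to Lebesgue measure. For almost every $s>L$ we get

$$\beta(s)\le\beta(L)\min\big\{1,e^{-(s-L-1)/(2kr)}\big\}.$$

Thus $\int_L^n\beta\le(1+2kr)\beta(L)\le rL\beta(L)$, which proves (10).

By (10) and Lemma 1,

$$\pi\le\mathbb E\sum_{i:\,s_i\le L}\big[(1+r)b_i-\lambda\psi_i(v_i)b_i^r\big]\le(1+r)^{r/(r-1)}\,\mathbb E\sum_{i:\,s_i\le L}J_i(v_i).$$

Form a set $R$ by keeping each agent with $s_i\le L$ independently with probability $1/8$. Then $\mathbb E|R|\le K/2$. By Markov's inequality, the event $|R\setminus\{i\}|<K$ has probability at least $1/2$. It is independent of agent $i$'s variables. Therefore

$$S_K\ \ge\ \mathbb E\Big[\mathbf 1_{|R|\le K}\sum_{i\in R}J_i(v_i)\Big]\ \ge\ \frac1{16}\,\mathbb E\sum_{i:\,s_i\le L}J_i(v_i).$$

*Lower bound.* Enlarge $m_0$ so that Theorem 3 gives $\Pi_m\ge S_m/2$ for $m\ge m_0$. If $m>m_0+\kappa$, then $K\le2m$, and $\Pi_{m,\kappa}\ge\Pi_m\ge S_K/4$.

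Otherwise $K\le(m_0+1)(1+\kappa)$. Apply Lemma 5 with $\min(K,n)$ in place of $K$, and with

$$\varepsilon=\tfrac12,\qquad\sigma=\frac{e^{-r}}{8(m_0+1)}.$$

Here $h=2$ is admissible, since $\Pr[N<m]\ge(1-\sigma)\Pr[N'=m-1]$. The left side of (9) is at most $e^{-r}(1+\kappa)/2$, so (9) holds. Hence $\Pi_{m,\kappa}\ge\sigma S_K/4$. ∎

For a single winner, the large-crowd value of falling prizes can be found exactly.

**Theorem 5.** *For every cost in the model and every crowd, $\Pi_{1,\kappa}\le(1+\kappa)\Pi_1^\infty$. If all agents have the same fixed prior $F$ and $\kappa$ is fixed, then*

$$\lim_{n\to\infty}\Pi_{1,\kappa}=(1+\kappa)\,\Pi_1^\infty .$$

*Proof.* Let $k=1+\kappa$ and fix an equilibrium. Keep each position independently with probability $1/k$. Otherwise replace it by a uniform point of $(n,n+1)$, where $x=0$. For $s<n$, the new winning probabilities are

$$\tilde W_i(s)=\prod_{j\ne i}\big(1-\Pr[s_j<s]/k\big).$$

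The function $(1-p)^{1/k}/(1-p/k)$ is nonincreasing on $[0,1)$. So, whenever $s\le s'<n$ and $W_i(s')>0$,

$$\tilde W_i(s)/\tilde W_i(s')\le\big(W_i(s)/W_i(s')\big)^{1/k}.$$

The new positions therefore satisfy (3) with exponent 1, and (7) applies to them. Its left side is $1/k$ times the original one, hence at least $\pi/k$. Its right side is at most $\Pi_1^\infty$. This proves the upper bound.

For the limit, fix $z>0$ and $n\ge2$. Define an expected prize $T$, an effort rule $\gamma$ and a prize function $Z$ by

$$T(v)=zF(v)^{(n-1)/k},\qquad c(\gamma(v))=\int_{\underline v}^vu\,dT(u),\qquad Z(\gamma(v))=\frac{T(v)}{F(v)^{n-1}}\quad(v>\underline v).$$

Put $Z(0)=0$, and $Z=z$ above $\gamma(\bar v)$. The rule $\gamma$ is continuous and strictly increasing. Type $v$ earns $\int_{\underline v}^{v'}(v-u)\,dT(u)$ by imitating $v'$, so $\gamma$ is an equilibrium.

Along $\gamma$ we have $c^\kappa Z=z^k(c/T)^\kappa$. The ratio $c/T$ is the mean of $u$ under $dT$ on $[\underline v,v]$, so it is nondecreasing. The contest is thus $\kappa$-monotone.

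The expected payout is $nz/(1+(n-1)/k)$, which tends to $kz$. At the type with $1-F(v)=\tau/n$,

$$c(\gamma(v))=vT(v)-\int_{\underline v}^vT\ \longrightarrow\ \bar vze^{-\tau/k}.$$

By Fatou's lemma, expected total effort has lower limit at least $k\phi_1(\bar vz)$. Taking the supremum over $z$ completes the proof. ∎

### F. Qualitative properties

Two properties are emphasized in [1]. One is profit that is linear in $n$. The other is *strategy autonomy*, which for identical priors means that the effort rule does not depend on $n$. Both need the same resource.

**Proposition 1.** *Assume power cost and a fixed common regular prior. Let $m$ and $\kappa$ depend on $n$.*

*(a) $\Pi_{m,\kappa}=\Theta(\min\{n,m+\kappa\})$. In particular, profit can grow linearly if and only if $m+\kappa=\Omega(n)$.*

*(b) Let $\gamma$ be a fixed bounded effort rule with positive mean. If for every $n$ it is a symmetric equilibrium of a $\kappa$-monotone contest, then $m+\kappa=\Omega(n)$.*

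*Proof.* For $K\le n$ we have $K\,\mathbb EJ\le S_K\le K\sup J$, so (a) follows from Theorem 4. For (b), inequality (10) gives $n\,\mathbb E\gamma\le4(1+r)\lceil m+\kappa\rceil\sup\gamma$. ∎

## V. Case Study

We return to the $n$-agent example of [1], with uniform types on $[0,1]$ and $c(b)=b^2$.

### A. Prizes and profits

Here $\psi(v)=1/v^2$ and $J(v)=v^2/(4\lambda)$. We compare three quantities for a single winner.

- **OPT.** The optimal contest of [1] earns $S_n=n/(12\lambda)$.
- **FIX.** A fixed prize $z$ has the symmetric equilibrium $b=\sqrt{z(n-1)/n}\,v^{n/2}$. The best $z$ earns $n(n-1)/((n+2)^2\lambda)$.
- **Ceiling.** By Theorem 1, no monotone prize tuple earns more than $4S_1=n/((n+2)\lambda)$.

The table lists these values multiplied by $\lambda$.

| $n$ | FIX | Ceiling | OPT |
|---|---|---|---|
| 4 | 0.333 | 0.667 | 0.333 |
| 10 | 0.625 | 0.833 | 0.833 |
| 100 | 0.952 | 0.980 | 8.333 |
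| 1000 | 0.995 | 0.998 | 83.333 |

### B. Results

*1) Nondecreasing prizes add little.* Their profit is at most $(n+2)/(n-1)$ times that of FIX. With 100 agents, the possible gain is at most 3.1%.

*2) The steep decline in OPT is necessary.* Its prize is $\kappa$-monotone exactly when $1+\kappa\ge n/4$. Here $\Pi_1^\infty=1/\lambda$. By Theorem 5, any single-winner contest with the same profit needs $1+\kappa\ge n/12$.

*3) Paying more winners is an alternative.* If $m/n\to\zeta\in(0,1]$, then $S_m/n\to\int_{1-\zeta}^1J$. Theorem 3 gives $\Pi_m/S_n\to1-(1-\zeta)^3$. Nondecreasing prizes for the top fifth of a large crowd can thus recover 48.8% of the profit of OPT, and no more.

## VI. Conclusion

With independent types, power cost and ranking by effort, nondecreasing prizes for $m$ winners earn at most $C_m$ times the virtual surplus of the best $m$ agents. This constant is sharp, and fixed prizes attain it in large crowds satisfying (A1) and (A2). For regular priors, allowing prizes to fall with elasticity $\kappa$ raises the effective size of the crowd from $m$ to $\min\{n,m+\kappa\}$, up to constant factors.

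The upper bounds and the fixed-prize guarantee hold in every equilibrium. The lower bounds in Theorems 3–5 each exhibit one equilibrium. The exact optimum for fixed $m$ and finite $n$ remains open.
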